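# A stronger conditional lower bound for k-means clustering in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time reduction from binary constraint satisfaction with $m$ constraints to k-means clustering in the plane with only $k=O(m^{1.44})$ clusters. The centers are unrestricted, the points are unweighted, and their coordinates have polynomially many bits. Consequently, planar k-means cannot be solved exactly in time $L^{O(k^{0.69})}$, where $L$ is the input length, unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\epsilon})}$ for some $\epsilon>0$.

## 1 Introduction

Given $n$ points, k-means clustering asks for $k$ centers, placed anywhere, that minimize the total squared distance from the points to their nearest centers. Vattani [13] and Mahajan, Nimbhorkar and Varadarajan [8] proved that it is NP-hard in the plane. In this note we strengthen that theorem by bounding how many clusters are needed to express a hard problem.

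In the plane, the $n^{O(k)}$ algorithm of Inaba, Katoh and Imai [5] was recently improved to $n^{O(k/(\log k)^{2/3})}$ by Bai, Fomin and Xu [2], who also proved W[1]-hardness in $k$ for dimension at least three. If the centers must come from a polynomial list of candidates, the planar problem takes time $n^{O(\sqrt k)}$ [4]. The closest lower bound is due to Bai et al. [1]. They exclude time $2^{O(n^{1/2-\epsilon})}$ in the plane, and hence exponents $k^c$ with $c<1/2$, unless 3-SAT has an algorithm with a polynomially sublinear exponent. Under an assumption of the same kind we exclude every $c<25/36=0.694\ldots$ (Theorem 13). So, under this assumption, free centers are harder than listed ones.

A refutation of the Exponential Time Hypothesis has been announced (see [2]), so we do not use that hypothesis. The running time reported in [2] for $N$ variables, $2^{O(N(\log\log N)^2/\sqrt{\log N})}$, does not contradict our assumption.

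We work with the following decision problem.

**Definition 1.** *Planar k-means: given a finite set $S\subset\mathbb Z^2$, an integer $k$ and a rational $R$, is there a set $T\subset\mathbb R^2$ of $k$ points with $\sum_{p\in S}\min_{t\in T}\|p-t\|^2\le R$?*

Our main result is this.

**Theorem 2.** *There is a polynomial-time many-one reduction from binary CSP to planar k-means that maps instances with $m$ constraints to instances with $k=O(m^{1.44})$.*

The source problem is defined as follows.

**Definition 3.** *Binary CSP: given variables with values in $\{0,\dots,q-1\}$ and $m$ constraints, each a $q\times q$ table of allowed values for two variables, can all constraints be satisfied?*

The bound on $k$ does not depend on $q$. Since Clique is a binary CSP, Theorem 2 gives W[1]-hardness in $k$ as well as NP-hardness. Our coordinates have polynomially many bits. Long coordinates are needed for the lower bound: with integer coordinates of size $n^{O(1)}$ there are only polynomially many possible means, and [4] applies. We do not close the gap to the upper bound of [2].

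As in [8, 13], heavy points fix the rough shape of the clustering and light points make the choices. The analysis rests on the standard identity that, for any point $z$, a cluster $C$ costs

$$\sum_{p\in C}\|p-z\|^2-\frac1{|C|}\Big\|\sum_{p\in C}(p-z)\Big\|^2. \tag{1}$$

Thus a cluster with many neighbors subtracts the square of a long sum. If we can add the right squares back, this one cluster can compare two long strings of digits. Our main gadget does so for $b$ digits with $O(b^{1.44})$ clusters.

Its use of two blocks and their sum recalls Karatsuba multiplication [6]. Its separation of leading and trailing digits recalls the parametric shortest path constructions of [3, 11]. We also borrow sorting by length-weighted reversals from [12], and the coding of a pair of values by one integer in a planar network from [10].

## 2 Reduction

We first solve the combinatorial part of the problem in an abstract model, and then realize the model by points. Throughout, $B\ge2$ is an integer.

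**Definition 4.** *A* program *is a simple plane graph whose vertices are* cells *and* hubs*, with no two hubs adjacent. Each cell has a domain contained in $\{0,\dots,B-1\}$. Each edge between two cells carries a constraint, that is, a set of allowed pairs. An* assignment *$\alpha$ gives each cell $c$ a value $\alpha_c$ in its domain, and is* feasible *if it satisfies the constraints. Each hub $h$ has a variable $\xi_h\in\mathbb R^2$. The program has an* energy

$$\sum_c\varphi_c\alpha_c^2+\sum_h\Big(H_h(\xi_h)+\sum_{c\text{ adjacent to }h}\alpha_c\langle\psi_{hc},\xi_h\rangle\Big),$$

*with rational coefficients and positive definite quadratic forms $H_h$. We write $F(\alpha)$ for its minimum over the hub variables. The program is* solvable *if $F(\alpha)\le0$ for some feasible $\alpha$.*

A *code* of length $b$ is a linear form $X_b$ with nonnegative integer coefficients that is injective on $\{0,\dots,B-1\}^b$.

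**Definition 5.** *Let $j\in\{1,2\}$. A* squarer *with $j$ outputs, for strings $a\in\{0,\dots,D\}^b$, is a program without constraints drawn in a disk. It has additional vertices $o_0,\dots,o_j$ on the boundary, adjacent only to cells. We call $o_0$ the* main terminal *and the others* outputs*. It comes with a linear form $Z$ in the values of the neighbors of $o_0$, and with one* canonical *assignment for each string $a$, such that:*

*(a) in the canonical assignment of $a$, we have $Z=X_b(a)$ and $F=Z^2$;*

*(b) in every non-canonical assignment, $F\ge Z^2+1$;*

*(c) for each output, every digit of $a$ is given, on canonical assignments, by a fixed linear form in the neighbors of that output. Moreover, $o_1$ has exactly $b$ neighbors, and they hold the digits themselves in some fixed order.*

To *attach* a squarer to a hub $h$ along a linear form $x$ in $\xi_h$, we identify its main terminal with $h$ and add $x^2-2xZ$ to its energy. Once its own hub variables are minimized out, it contributes

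$$(x-Z)^2+(F-Z^2). \tag{2}$$

**Lemma 6.** *There are codes $X_b$, depending only on $b$ and $B$, such that for $Db<B$ and $j\in\{1,2\}$ there is a squarer with $O(b^{1.44})$ vertices. It can be computed in time polynomial in $b$ and $B$.*

*Proof.* We use induction on $b$. Only the domains will depend on $D$. For $b=0$ take no cells and $Z=F=0$. For $b=1$ take one cell $c$ with domain $\{0,\dots,D\}$, adjacent to all terminals, with $Z=\alpha_c$ and $F=\alpha_c^2$.

Let $b\ge2$, $\ell=\max(1,\lfloor2b/5\rfloor)$ and $r=b-2\ell$. Both $\ell$ and $r$ are at most $b/2$. Split $a$ into blocks $a^0,a^1,a^2$ of lengths $r,\ell,\ell$.

*The graph.* Take a new hub $h$ with variable $(u,v)$. Attach to it the following *tail squarers*, each with two outputs, and identify their outputs with our terminals as shown.

| string | attached along | first output | second output |
|---|---|---|---|
| $a^1$ | $u$ | $o_1$ | $o_0$ |
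| $a^2$ | $v$ | $o_1$ | $o_0$ if $j=1$, and $o_2$ if $j=2$ |
| $a^1+a^2$ (only if $j=2$) | $u+v$ | $o_0$ | $o_2$ |

The sum is taken digit by digit. Its digits are at most $2D$, and $2D\ell<B$, so induction applies. Add also $j+1$ *head squarers* for $a^0$, each with one output. Their main terminals are all $o_0$, and their outputs are $h,o_1,\dots,o_j$ respectively.

To draw this, put $h$ in the middle of the disk and join it to the terminals by auxiliary spokes. The spokes cut the disk into $j+1$ triangles, one for each tail squarer. One head squarer goes along the spoke $o_0h$, and the others go along the boundary from $o_0$ to the outputs. Reflecting the pieces where necessary gives a plane drawing.

The canonical assignment of $a$ makes every piece canonical for its string. Property (c) follows, since any two of $a^1,a^2,a^1+a^2$ determine the third linearly.

*The energy.* Let $\gamma=1+X_\ell(B-1,\dots,B-1)$ and $Y(a)=\gamma X_\ell(a^1)+X_\ell(a^2)$. By (c) for the pieces, there are two linear forms:

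- $\hat Y$, in the neighbors of $o_0$, which equals $Y(a)$ whenever the tail squarers are canonical for $a$;
- $\hat P$, in the neighbors of $h$, which equals $X_r(a^0)$ whenever the head squarer with output $h$ is canonical for $a^0$.

Let $\bar Z$ and $\bar F$ be the averages of $Z$ and $F$ over the head squarers. Let $K\ge1$ be an integer that bounds $|Y|,|\hat Y|,|\hat P|,|\bar Z|$, for both values of $j$ and all arguments in $\{0,\dots,B-1\}$. Put

$$\beta=100K^2,\qquad X_b(a)=\beta X_r(a^0)+Y(a),\qquad Z=\beta\bar Z+\hat Y.$$

Since $\beta>K$, the form $X_b$ is a code.

Let $H(u,v)$ be $u^2+v^2$ if $j=1$, and $u^2+v^2+(u+v)^2$ if $j=2$. Write $\sigma=\gamma u+v$. The minimum of $H$ for fixed $\sigma$ is $\sigma^2/\kappa$, where $\kappa=\gamma^2+1$ or $\kappa=\frac23(\gamma^2-\gamma+1)$ respectively. Put

$$M=21K^2(\beta^2+\kappa),\qquad\lambda=(1-\kappa/M)^{-1},$$

so that $0\le\lambda-1\le1/(20K^2)$. Let $E(u,v)$ be the sum of the contributions (2) of the tail squarers. We choose the energy so that

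$$F=\lambda\beta^2\bar F+\min_{u,v}\Big(M\,E(u,v)+\lambda\sigma^2+2\lambda\beta\sigma\hat P\Big). \tag{3}$$

This has the form required by Definition 4. The energies of the pieces enter with positive factors, the quadratic form at $h$ is $MH+\lambda\sigma^2$, and $u,v$ are multiplied only by neighbors of $h$.

*Properties (a) and (b).* Suppose first that the tail squarers are not canonical for any common $a$. If one of them is non-canonical, then $E\ge1$. Otherwise $j=2$, and their values are integers with $Z_3\ne Z_1+Z_2$, because $X_\ell$ is a code. Then

$$E=(u-Z_1)^2+(v-Z_2)^2+(u+v-Z_3)^2\ge1/3.$$

In both cases we use $\bar F\ge0$, $\sigma^2+2\beta\sigma\hat P\ge-\beta^2K^2$ and $|Z|\le2\beta K$ to get

$$F-Z^2\ge M/3-2\beta^2K^2-4\beta^2K^2\ge1.$$

Now suppose that the tail squarers are canonical for some $a$, and let $Y=Y(a)=\hat Y$. Then $E=H(u-X_\ell(a^1),\,v-X_\ell(a^2))$. Since $\kappa/M+1/\lambda=1$, the minimum in (3) is

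$$\min_\sigma\Big(\frac M\kappa(\sigma-Y)^2+\lambda(\sigma+\beta\hat P)^2\Big)-\lambda\beta^2\hat P^2=(Y+\beta\hat P)^2-\lambda\beta^2\hat P^2.$$

Therefore

$$F-Z^2=\lambda\beta^2(\bar F-\bar Z^2)+(\lambda-1)\beta^2(\bar Z^2-\hat P^2)+2\beta Y(\hat P-\bar Z). \tag{4}$$

If the head squarers are all canonical for one string $a^0$, then $\bar F=\bar Z^2$ and $\hat P=\bar Z=X_r(a^0)$. This gives (a).

Otherwise, note that $\bar F-\bar Z^2$ is the average of $F-Z^2$ over the head squarers, plus the variance of their values $Z$. If one is non-canonical, the average is at least $1/3$. If all are canonical, their two or three values are integers and not all equal, so the variance is at least $2/9$. Hence (4) is at least $\frac29\beta^2-\frac1{20}\beta^2-4\beta K^2\ge1$. This gives (b).

*Size.* Let $s_j(b)$ count the cells and hubs. Then

$$s_j(b)=(j+1)\big(s_2(\ell)+s_1(r)\big)+1.$$

We have $\ell=0.4b+O(1)$, $r=0.2b+O(1)$ and

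$$3\cdot0.4^{1.44}+2\cdot0.2^{1.44}<3\cdot0.2673+2\cdot0.0986<1.$$

For large $b$ the slack absorbs the rounding and the additive 1. So induction gives $s_j(b)\le(j+1)Cb^{1.44}$, with $C\ge1$ chosen to cover small $b$.

A suitable $K$ is found by summing absolute values of coefficients and multiplying by $B$. Each level of the recursion therefore multiplies bit lengths by at most a constant and adds $O(\log(bB))$. There are $O(\log b)$ levels, so all bit lengths are polynomial. □

**Lemma 7.** *From a binary CSP we can compute in polynomial time a program with $B=2mq$ and $O(m^{1.44})$ vertices that is solvable if and only if the CSP is satisfiable.*

*Proof.* Let $b\le2m$ and $D=q-1$. Draw a one-output squarer with its output at the top, and draw a copy rotated by $180^\circ$ below it. Attach both along $u$ to a new hub with variable $(u,v)$, and add $v^2$ to the energy. By (2), the minimum over the hub variables is nonnegative. It is zero exactly when both squarers are canonical for the same string.

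Now delete the two outputs. This leaves a row of $b$ cells accessible from above and another accessible from below. At energy zero, the top row can hold any string and the bottom row holds its reverse. We call this gadget a *reversal* of length $b$.

Any permutation of $N$ items is a product of reversals of intervals whose lengths satisfy $\sum b_i^{1.44}=O(N^{1.44})$. Indeed, to sort a sequence of zeros and ones, sort its two halves and then reverse one middle interval. To sort a permutation, use this to separate the smaller half of the items from the larger half, and recurse on both. Each of these two recursions has the form $C(N)\le C(\lceil N/2\rceil)+C(\lfloor N/2\rfloor)+O(N^{1.44})$, which gives $O(N^{1.44})$.

The CSP has $2m$ occurrences of variables. Make a top row of cells, one per occurrence and grouped by variable. Join consecutive occurrences of the same variable by equality constraints. Make a bottom row in which the two occurrences of each CSP constraint are consecutive and joined by that constraint. Between the rows, stack reversals that turn the first order into the second. Carry each occurrence down, through the reversals that involve it, by equality edges.

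The graph is planar. Its feasible assignments with $F\le0$ correspond to the solutions of the CSP. □

We now turn a program with $s$ vertices into a k-means instance. Minimizing over the hub variables gives

$$F(\alpha)=\sum_c\varphi_c\alpha_c^2-\sum_h\Big\|\sum_{c\text{ adjacent to }h}\alpha_c\,\omega_{hc}\Big\|^2, \tag{5}$$

where $\omega_{hc}=\frac12H_h^{-1/2}\psi_{hc}$. This is a quadratic form with rational coefficients, so after scaling the energy we may assume that $F$ takes integer values. We then replace the $\omega_{hc}$ by rational vectors of polynomial bit length, so that (5) holds with error at most $1/8$ for every $\alpha$.

Replace each edge between a hub $h$ and a cell $c$ by four parallel paths of length two. Their middle vertices are new cells, called *ports*, which are constrained to equal $c$. Formula (5) continues to refer to the original cells. Properly color the original cells with colors $1,\dots,6$, give the ports color 0, and put $N_c=B^{\mathrm{color}(c)}$.

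Thicken each cell into a closed region. Two regions share one boundary segment if their cells are joined by a constraint, and are disjoint otherwise. Cut the boundary of the region of $c$ at one unshared point, to obtain a path $P_c$. For a port, cut where its edge to the hub leaves, and extend one end of $P_c$ to the hub.

The paths and hubs form a plane *network* with $O(s)$ vertices and edges. Its vertices are the hubs, the *free ends* of the paths, and the ends of the shared segments, which we call *junctions*. We call its edges *wires*. A wire is *shared* by two paths or *private* to one. A junction meets one shared wire and one private wire of each of its two cells.

We next subdivide the network and lay it out. The vertices and edges of the subdivision are called *nodes* and *links*.

**Lemma 8.** *In polynomial time we can find a subdivision with $k=O(s)$ nodes and at least three links per wire, a point $z_v$ for each node, and a point $p_e$ for each link. All coordinates are ratios of integers of size $\mathrm{poly}(s)$. Writing $d_{ve}=p_e-z_v$ for a link $e$ at $v$, we have:*

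*(a) the $z_v$ are at distance at least 4 from each other;*

*(b) $p_e$ is equidistant from the two ends of $e$, and strictly farther from every other $z_v$;*

*(c) at a node of degree two, the two vectors $d_{ve}$ are not orthogonal;*

*(d) at a junction, the three pairwise inner products of the $d_{ve}$ have a negative product.*

*Proof.* Subdivide each wire twice. By Kaufmann and Wiese [7], a planar graph can be drawn in polynomial time, without edge crossings, with its vertices on a horizontal axis and each edge crossing the axis at most once. If an edge leaves a vertex downward, reroute it to leave upward and cross the axis just to the right of that vertex. Each edge now crosses the axis at most three times. Call the pieces above and below the axis *arcs*, and call the vertices *upper* nodes.

Replace each crossing by two consecutive nodes joined by a *short link*. One is an upper node, which takes the upper arc, and the other is a *lower* node, which takes the lower arc. Replace each junction by three consecutive upper nodes joined by two short links. They take its three arcs in left-to-right order, and the middle node is the new junction. Give the $i$-th node on the axis the abscissa $x_i=4i$.

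For an upper arc $e$, let $\pi_e(x)$ be the monic quadratic that vanishes at the abscissas of its ends. For upper nodes put

$$y_i=\Lambda x_i^2-\sum_{e\text{ upper}}|\pi_e(x_i)|.$$

Here $\Lambda=\mathrm{poly}(s)$ is an integer larger than twice the number of arcs, and large enough that this expression is at least 1 at every node. Define $y_i\le-1$ for lower nodes symmetrically. Set $z_i=(x_i,\eta y_i)$, where $1/\eta=\mathrm{poly}(s)$ is a sufficiently large integer. This gives (a).

Fix an upper arc $e$. Since arcs do not cross, every other upper arc $e'$ has a sign $\varsigma_{e'}$ such that $\varsigma_{e'}\pi_{e'}\ge0$ at both ends of $e$. Let

$$\Gamma(x)=\Lambda x^2-\sum_{e'\ne e}\varsigma_{e'}\pi_{e'}(x)=A_2x^2+A_1x+A_0.$$

Then $\Lambda/2\le A_2\le2\Lambda$. The difference $\Gamma(x_i)-y_i$ is zero at the ends of $e$. It is at least $|\pi_e(x_i)|\ge1$ at other upper nodes, and at least 1 at lower nodes. For $p=\big(-A_1/(2A_2),\,1/(2A_2\eta)\big)$ we have

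$$\|p-z_i\|^2=\|p\|^2+\frac{\Gamma(x_i)-y_i-A_0}{A_2}+\eta^2y_i^2.$$

Lower arcs are treated symmetrically. For a short link between nodes $i$ and $i+1$ take $p=(4i+2,1)$. In each case, a horizontal shift of $p$ by at most $\eta\cdot\mathrm{poly}(s)$ makes it exactly equidistant from the two ends. Call the result $p_e$. For small enough $\eta$ it satisfies (b).

Finally, $d_{ve}$ is nearly vertical for an arc, and is close to $(\pm2,1)$ for a short link. Two short links meet only at junctions, where the three inner products have signs $-,+,+$. This gives (c) and (d). □

Each link $e$ receives a positive integer multiplicity $w_e\le\mathrm{poly}(s)$, by the following rules. They concern disjoint sets of links.

- At a junction with vectors $d_1,d_2,d_3$, take $w_1:w_2:w_3=|\langle d_2,d_3\rangle|:|\langle d_1,d_3\rangle|:|\langle d_1,d_2\rangle|$.
- Consider the four links $e_1,\dots,e_4$ at a hub $h$ that come from the ports of one edge $hc$. By Lemma 8(b), their points lie in the relative interiors of four different sides of the Voronoi region of $z_h$. So no three are collinear, and we can choose multiplicities and signs $\sigma_i$ with

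$$\sum_{i=1}^4\sigma_iw_{e_i}=0,\qquad\sum_{i=1}^4\sigma_iw_{e_i}p_{e_i}=0. \tag{6}$$

- On all other links take $w_e=1$.

Let $Q=2B^7$. A *state* gives each link $e=uv$ integers $\tau_{ue}=-\tau_{ve}\in[-Q,Q]$. Orient the links, with hubs as tails, and write $t_e=\tau_{ue}$ when $u$ is the tail.

Let $v$ be a junction or a node of degree two. By Lemma 8(c),(d) and the first rule, there are signs $s_{ve}$ and a number $J_v\ge1/\mathrm{poly}(s)$ such that

$$w_ew_{e'}\langle d_{ve},d_{ve'}\rangle=-J_vs_{ve}s_{ve'}$$

for any two distinct links at $v$. A state is *balanced* if $\sum_es_{ve}\tau_{ve}=0$ at all these nodes. At a free end put $J_v=0$ and $s_{ve}=1$. For each node $v$ other than a hub, let $G^0_v=\sum_e(Q+\tau_{ve})w_ed_{ve}$. Comparing cross terms gives

$$\|G_v^0\|^2=\sum_ef_{ve}(\tau_{ve})-J_v\Big(\sum_es_{ve}\tau_{ve}\Big)^2, \tag{7}$$

where each $f_{ve}$ is a quadratic polynomial with leading coefficient $w_e^2\|d_{ve}\|^2+J_v\ge4$. At hubs put $f_{ve}=0$.

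For each cell $c$ there is a balanced state $\chi_c$ that is $\pm1$ on $P_c$ and zero elsewhere: choose one sign and propagate it along the path. For a port, choose the sign at the hub to be its $\sigma_i$ from (6). An assignment $\alpha$ defines the balanced state $\tau(\alpha)=\sum_cN_c\alpha_c\chi_c$.

A value of $t_e$ is *allowed* if this formula produces it from a value in the domain of the cell of $e$ or, on a shared wire, from an allowed pair of values of its two cells. Note that $\pm Q$ are never allowed.

**Lemma 9.** *A state is balanced and has only allowed values if and only if it is $\tau(\alpha)$ for a feasible $\alpha$.*

*Proof.* The "if" direction is immediate. For the converse, the map $(a,a')\mapsto\pm N_ca\pm N_{c'}a'$ with fixed signs is injective on $\{0,\dots,B-1\}^2$ when $c,c'$ have different colors. So an allowed value on a link determines the values of the one or two cells that use it.

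Balance at a node of degree two makes these values agree on its two links. Balance at a junction makes the pair on the shared link equal to the values on the two private links. Hence each cell has a single value along its path, and all constraints hold. □

We can now list the points, at first as a multiset. Let $W$ be a perfect square that is a sufficiently large polynomial in $s$ and $B$. The notation $O^*(\cdot)$ hides factors $\mathrm{poly}(s,B)$ that depend neither on $W$ nor on the coefficients in (5).

At each node $v$ other than a hub, put $W$ copies of $z_v$. At each hub $h$, put $W^2-Q\sum_{e\ni h}w_e$ copies of $z_h$. These are the *heavy* points.

For a link $e$ from $u$ to $v$ and an integer $t\in[-Q,Q]$, let

$$g_e(t)=f_{ue}(t)+f_{ve}(-t)+\mathbf 1[t\text{ is not allowed}].$$

The second differences of $g_e$ are at least $8-2=6$. Put

$$\nu_e=\frac{z_v-z_u}{2\|z_v-z_u\|^2},\qquad U_e(t)=\Big(\frac{g_e(t)}W+\theta_e(t)\Big)\nu_e+\zeta_e(t).$$

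The scalars $\theta_e(t)$ and vectors $\zeta_e(t)$ are corrections, to be chosen later. They vanish unless $t$ is allowed, and they will satisfy

$$|\theta_e(t)|\le W^{-3/2},\qquad\zeta_e(t)\perp\nu_e,\qquad\|\zeta_e(t)\|=O^*(1/W). \tag{8}$$

For $-Q<t\le Q$, *group $t$* of the link consists of $w_e$ copies of the point

$$p_e+\big(U_e(t)-U_e(t-1)\big)/w_e.$$

The number of clusters is the number $k$ of nodes. The number of points is $\mathrm{poly}(s,B)$.

**Definition 10.** *A clustering is* anchored *if it has one cluster $C_v$ per node, containing the copies of $z_v$, and each group goes entirely to one end of its link. Its state is defined by letting $Q+\tau_{ve}$ be the number of groups of $e$ in $C_v$. It is* nice *if, in addition, its state is $\tau(\alpha)$ for a feasible $\alpha$ and the tail of each link $e$ receives exactly the groups $t\le t_e$.*

For an anchored clustering let $G_v=\sum_{p\in C_v}(p-z_v)$. Define the remainders

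$$\rho_v=\frac{\|G_v^0\|^2}W-\frac{\|G_v\|^2}{|C_v|}\quad\text{at non-hubs},\qquad\rho_h=-\frac{\|G_h\|^2}{|C_h|}\quad\text{at hubs}.$$

All of them are $O^*(W^{-2})$. Indeed, at non-hubs $\|G_v-G_v^0\|=O^*(1/W)$ and $|C_v|=W+O^*(1)$. At hubs $\|G_h\|=O^*(1)$ and $|C_h|\ge W^2/2$.

**Lemma 11.** *Assume (8), and let $W=\mathrm{poly}(s,B)$ be large enough. Then some optimal clustering is anchored. Moreover, there is a number $R_0$, computable in polynomial time, such that a nice clustering costs*

$$R_0+\sum_e\theta_e(t_e)+\sum_v\rho_v, \tag{9}$$

*while every other anchored clustering costs at least $R_0+W^{-2}$.*

*Proof.* The centers $z_v$ give cost $O^*(1)$. So an optimal solution has a center within $O^*(W^{-1/2})$ of each $z_v$. By Lemma 8(a), this accounts for all $k$ centers. The strict inequalities in Lemma 8(b) have margin $1/\mathrm{poly}(s)$, and each group is within $O^*(1/W)$ of its $p_e$. Thus sending every point to a nearest center, with ties broken consistently, gives an anchored clustering.

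Apply (1) to each cluster $C_v$ with $z=z_v$. Moving group $t$ of a link $e$ from the head $v$ to the tail $u$ changes the total of the first terms of (1) by

$$2\langle U_e(t)-U_e(t-1),\,z_v-z_u\rangle=\frac{g_e(t)-g_e(t-1)}W+\theta_e(t)-\theta_e(t-1).$$

Let $R_0$ be that total when all groups go to the heads, minus $\sum_eg_e(-Q)/W$. If each tail receives the groups $t\le t_e$, these changes telescope. By (7), the cost is then (9) plus

$$\frac1W\Big(\sum_{v\text{ not a hub}}J_v\Big(\sum_es_{ve}\tau_{ve}\Big)^2+\#\{e:t_e\text{ is not allowed}\}\Big).$$

By Lemma 9, this term is zero for nice clusterings and at least $1/(W\,\mathrm{poly}(s))$ otherwise.

If a tail receives a different set of $Q+t_e$ groups, the sum of the increments of $g_e$ grows by at least 6, by the bound on second differences. In every case, the terms $\theta$ and $\rho$ total $O^*(W^{-3/2})$. So each anchored clustering that is not nice costs at least

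$$R_0+\frac1{W\,\mathrm{poly}(s)}-O^*(W^{-3/2})\ge R_0+W^{-2}.\qquad\square$$

It remains to choose the corrections so that (9) reproduces $F$ on a very small scale. The next lemma does this and completes the proof of Theorem 2.

**Lemma 12.** *In polynomial time we can choose corrections satisfying (8), and rationals $R$ and $\delta>0$, such that the optimal cost is at most $R-\delta^2/4$ if the program is solvable, and at least $R+\delta^2/4$ otherwise.*

*Proof.* For a hub $h$ put $G_h^*=\sum_{e\ni h}\big(Qw_ed_{he}-U_e(-Q)\big)$. This vector does not depend on the corrections. For an original cell $c$ put

$$\Phi_c(a)=\delta^2\varphi_ca^2+\frac{2\delta a}W\sum_{h\text{ adjacent to }c}\langle G_h^*,\omega_{hc}\rangle.$$

Choose $\delta\le1/W$, of polynomial bit length, so small that $|\Phi_c(a)|\le W^{-2}$ and $\delta a\|\omega_{hc}\|\le W^{-2}$ for all $c,h$ and $0\le a<B$.

*The hubs.* Consider the four links $e_1,\dots,e_4$ of an edge $hc$, and set $\theta=0$ on them. They belong to four different sides of a convex region, so two of these sides are not parallel. Say they are those of $e_1$ and $e_2$. For each value $a$ of $c$, solve a $2\times2$ linear system for $\zeta_{e_1}(\sigma_1a)\perp\nu_{e_1}$ and $\zeta_{e_2}(\sigma_2a)\perp\nu_{e_2}$ so that

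$$\sum_{i=1}^4U_{e_i}(\sigma_ia)=\delta Wa\,\omega_{hc}.$$

All other $\zeta$ are zero. The inverse of the system has entries of size $\mathrm{poly}(s)$, so the solutions satisfy (8).

In the nice clustering of $\alpha$, equation (6) now gives, exactly,

$$|C_h|=W^2,\qquad G_h=G_h^*+\delta W\sum_c\alpha_c\omega_{hc}.$$

Hence

$$\rho_h=-\Big\|G_h^*/W+\delta\sum_c\alpha_c\omega_{hc}\Big\|^2. \tag{10}$$

*The wires.* Charge each junction to its shared wire, and every other non-hub node to the wire that contains it. On each wire choose one link $e$ whose ends are both inner nodes of the wire. Only these links get nonzero $\theta_e$.

In a nice clustering, the value $t=t_e$ determines the values of the cells that use the wire. It therefore determines the state of every link at a node charged to the wire. So the contribution of the wire to (9),

$$\theta_e(t)+\sum_{v\text{ charged to the wire}}\rho_v,$$

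depends only on $t$ and on the single unknown $\theta_e(t)$. For each allowed $t$, it is an explicit polynomial of degree at most two in $\theta_e(t)$. It equals $\theta_e(t)+O^*(W^{-2})$ throughout the interval $|\theta_e(t)|\le W^{-3/2}$. By bisection we can therefore bring it within $\delta^2/(8\cdot\#\text{wires})$ of any target in $[-W^{-2},W^{-2}]$. These choices are independent for different wires and different $t$.

For each original cell $c$, take the target $\Phi_c(a)$ on one private wire of $c$, where $a$ is the value that $t$ represents. Take the target 0 on all other wires.

*The total.* The linear terms of the $\Phi_c$ cancel the cross terms with $G_h^*$ in (10). Put $R_1=R_0-\sum_h\|G_h^*\|^2/W^2$. By (5) and (9), the nice clustering of $\alpha$ costs $R_1+\delta^2F(\alpha)$, up to an error of $\delta^2/4$.

Set $R=R_1+\delta^2/2$. If the program is solvable, some nice clustering costs at most $R-\delta^2/4$. Otherwise $F\ge1$ on feasible assignments, so every nice clustering costs at least $R+\delta^2/4$. The other anchored clusterings cost at least $R_0+W^{-2}\ge R_1+\delta^2$. Some optimal clustering is anchored by Lemma 11, so the claim follows. □

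Moving each of the $n$ points by at most $\mu$ changes the square root of the cost of any partition by at most $\mu\sqrt n$. The gap in Lemma 12 therefore lets us move the points to distinct points of a grid whose spacing has polynomial bit length. Scaling then gives a set of distinct integer points. By Lemmas 7 and 8, $k=O(s)=O(m^{1.44})$, which proves Theorem 2.

We end with the consequences for running times.

**Theorem 13.** *Fix $0<c<25/36$, and let $L$ denote the input length. There is an $\epsilon>0$ for which the following hold.*

*(a) If planar k-means can be solved in time $L^{O(k^c)}$, then 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\epsilon})}$.*

*(b) If it can be solved in time $f(k)L^{O(k^c)}$ for a computable $f$, then binary CSP can be solved in time $g(m)\,q^{O(m^{1-\epsilon})}$ for a computable $g$.*

*Proof.* Since $1.44=36/25$, we can choose $\epsilon>0$ with $1.44c<1-\epsilon$. Theorem 2 gives $L=(mq)^{O(1)}$ and $k^c=O(m^{1.44c})$, which proves (b).

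For (a), write the formula as a binary CSP. Take one variable for each Boolean variable, and one for each clause, ranging over the satisfying assignments of that clause. At most $3m$ constraints enforce consistency, and $q\le7$. The running time is $m^{O(m^{1.44c})}=2^{O(m^{1-\epsilon})}$. □

The conclusion of (b) is the kind of algorithm that Marx [9] excluded under the Exponential Time Hypothesis. Here its nonexistence should be read as an assumption of its own.
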